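# Integrality Gaps for Vertex Connectivity That Survive a Loss in Connectivity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the set-pair relaxation of $k$-vertex connectivity network design. Chakraborty, Chuzhoy and Khanna showed that its integrality gap is $\tilde\Omega(k^{1/3})$. In their instance $k-1$ of the required paths are free, which leaves open whether the relaxation can be rounded cheaply by giving up some connectivity. We show that it cannot. For every $\epsilon>0$ there is an $\eta>0$ such that, for all large $k$, in some single-source instance even $k^{1-\eta}$ disjoint paths per terminal cost at least $k^{1/2-\epsilon}$ times the fractional optimum for $k$ paths. For arbitrary source-sink pairs and $8\le r\le k$, buying $r$ paths can cost $\Omega(r^{3/2}/k)$ times that optimum. As a consequence, gaps of $k^{1/2-\epsilon}$ and $\Omega(\sqrt k)$, respectively, remain after $k$ rounds of the Lasserre hierarchy on the edge variables. Our instances have unit costs, at most $k$ terminals and $2^{\mathrm{poly}(k)}$ vertices.

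**Keywords:** Network Design, Vertex Connectivity, Integrality Gap, Bicriteria Approximation.

## 1. INTRODUCTION

The *$k$-vertex connectivity* problem asks for a cheapest subgraph of an undirected graph that joins each of several given pairs by $k$ internally vertex-disjoint paths. In the *single-source* version, the pairs join one vertex $s$ to each vertex of a set $T$. In the *subset* version, they are all the pairs within a set of terminals.

The standard lower bound on the optimum is the set-pair relaxation of Frank and Jordán [9]. Its gap is at most 2 when $k\le2$ [8], as it is for edge connectivity with any requirements [14]. For general $k$, Chakraborty, Chuzhoy and Khanna [4] rounded the single-source relaxation within a factor of $k^{O(k^2)}\log^4n$, and proved a gap of $\tilde\Omega(k^{1/3})$ for arbitrary pairs. Chuzhoy and Khanna [6] later bounded the gap for arbitrary pairs by $O(k^3\log n)$. Nutov [20] obtained ratios of $O(k\log k)$ and $O(k^2\log k)$ for the single-source and subset versions.

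On the hardness side, a line of work including [15, 4, 5, 16] led to the factors of Minzer and Zheng [18]: $k^{1/5-\epsilon}$ for a single source and $k^{1/3-\epsilon}$ for arbitrary pairs, under randomized reductions.

These lower bounds rely on padding with zero-cost paths. In the gap instance of [4], every pair has $k-1$ such paths, so the optimum drops to zero if a single path may be omitted. One may therefore hope that the polynomial gap is due to the last few paths, and that a fractional solution of connectivity $k$ always yields an integral solution of comparable cost and connectivity, say, $k/100$.

Such a trade is possible in related settings. When every vertex is a terminal and $k\gg\log n$, Belgi and Nutov [3] show that sampling edges independently from the fractional solution retains a constant fraction of the connectivity. For online edge connectivity, Hajiaghayi and Seddighin [12] remove the dependence on $k$ at a loss of $1+\epsilon$ in connectivity. Naor, Panigrahi and Singh [19] study online single-source vertex connectivity with a loss of $2+\epsilon$. We know of no earlier gap polynomial in $k$ for undirected vertex connectivity that withstands a constant-factor loss.

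### Results.

Let $\mathsf{LP}_k$ be the fractional optimum for requirement $k$. Let $\mathsf{OPT}_r$ be the integral optimum for requirement $r$, on the same graph and pairs. Our main result is that a polynomial gap withstands even a polynomial loss in connectivity, already for a single source.

**Theorem 1** *For every $0<\epsilon<1/2$ there is an $\eta>0$ such that, for all sufficiently large $k$, some instance of single-source $k$-vertex connectivity satisfies*
$$\mathsf{OPT}_{\lceil k^{1-\eta}\rceil}\ \ge\ k^{1/2-\epsilon}\cdot\mathsf{LP}_k .$$
*The same holds for subset $k$-vertex connectivity.*

For arbitrary pairs we remove the $\epsilon$ and allow larger losses.

**Theorem 2** *For all integers $8\le r\le k$, some instance of $k$-vertex connectivity satisfies $\mathsf{OPT}_r=\Omega(r^{3/2}/k)\cdot\mathsf{LP}_k$.*

Thus a rounding that keeps a constant fraction of the connectivity must lose a factor of $\Omega(\sqrt k)$ in cost. A rounding that loses only a constant factor in cost can guarantee only $O(k^{2/3})$ paths.

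Gaps of this kind carry over to semidefinite strengthenings of the relaxation.

**Theorem 3** *Apply the Lasserre hierarchy to the set-pair relaxation in its edge variables. For $k\ge8$, level $\ell$ has gap $\Omega(k^{3/2}/(k+\ell))$ for $k$-vertex connectivity. With $\epsilon,\eta$ as in Theorem 1 and $k$ sufficiently large, level $\lfloor k^{1+\eta}\rfloor$ has gap at least $k^{1/2-\epsilon}$ for the single-source and subset versions.*

Dinitz, Nazari and Zhang [7] proved polynomial Lasserre gaps for directed Steiner network. Their number of levels is polynomial in $n$, whereas ours is polynomial in $k$.

The instances of Theorems 1 and 2 are simple graphs with unit costs, at most $k$ terminals and $2^{O(k^3)}$ vertices. They rule out bicriteria roundings whose cost factor is polylogarithmic in $k$ and the number of terminals. They do not rule out factors polylogarithmic in $n$, and they are not hardness results. We do not know whether the exponent $1/2$ is optimal under a constant-factor loss.

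### Techniques.

We start from a gadget with $q$ pairs of vertex sets $(A_j,B_j)$. Fractional paths for all $q$ pairs can share its edges, but integral paths can save only a factor of $O(\sqrt q)$ by sharing. Each vertex has $q$ coordinates, and a path from $A_j$ to $B_j$ must move coordinate $j$ by $\Omega(q)$. Random signs ensure that any $q$ consecutive edges move all the coordinates by only $O(q^{3/2})$ in total.

The closest constructions we can cite are the gaps in terms of the number $q$ of groups or terminals: $\Omega(\log^2q)$ for group Steiner tree [13], and $\Omega(\sqrt q)$ for directed Steiner tree [22]. Our gadget uses Margulis' graphs of large girth [17] and voltage lifts [11].

Attaching a terminal to each of the $2q$ sets gives Theorem 2. The other terminals offer shortcuts to a given pair, but each can serve only one of its paths.

With a single source, the sets $A_j$ must be reached through intermediate *hubs*, and the flow of each terminal needs $k$ of them. If each set had its own hubs, the hubs of the other sets would offer shortcuts for all $k$ paths. We instead attach many copies of the gadget to a common pool of hubs. Each terminal spreads its flow over a large part of the pool, while all its shortcuts lie in a much smaller part. The attachment pattern is a variant of the construction of Alon, Moitra and Sudakov [1] of nearly complete graphs that decompose into large induced matchings. It rests on the convexity idea of Behrend [2].

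## 2. PRELIMINARIES

### LP Relaxation.

Let $G=(V,E)$ have edge costs $c_e$. A *set-pair* $W=(W_L,W_R)$ consists of two disjoint vertex sets, such that some demand pair has one vertex in each. Write $X(W)=V\setminus(W_L\cup W_R)$, and let $\delta(W)$ be the set of edges between $W_L$ and $W_R$. Then $\mathsf{LP}_k$ is the minimum of $\sum_ec_ex_e$ over $x\in[0,1]^E$ subject to
$$\sum_{e\in\delta(W)}x_e\ \ge\ k-|X(W)|\qquad\text{for every set-pair }W.\tag{1}$$

**Lemma 2.1** *Suppose that $k$ units of flow can be sent along $s$–$t$ paths, with at most $x_e$ units on each edge $e$ and at most one unit through each vertex other than $s,t$. Then (1) holds for every $W$ separating $s$ from $t$.*

**Proof.** The paths that avoid $X(W)$ carry at least $k-|X(W)|$ units, and each contains an edge of $\delta(W)$. □

## 3. Integrality Gap for Single-Source and Subset Connectivity

The construction uses two lemmas, which we prove in Sections 3.2 and 3.3. The first provides the gadget.

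**Lemma 3.1** *Let $q\ge2$ be a power of two, and let $g\ge7q$ be an integer. There are an integer $R\ge g$, a simple graph $Z$ with $2^{O(g+q\log q)}$ vertices, and vertex sets $A_j,B_j$ of size $R$ for $0\le j<q$, such that:*

- **Z1.** *$Z$ has $144qR$ edges and girth greater than $g$.*
- **Z2.** *For each $j$, there are $R$ vertex-disjoint $A_j$–$B_j$ paths in $Z$.*
- **Z3.** *If a forest $F\subseteq Z$ contains $n_j$ edge-disjoint $A_j$–$B_j$ paths for each $j$, then $|E(F)|\ge\frac{\sqrt q}{18}\sum_jn_j$. Paths for different indices $j$ may overlap.*

The second provides the attachment pattern. For integers $b,d\ge1$, set
$$C=48\cdot2^b,\quad Q=\{0,\dots,C-1\}^d,\quad N=C^d,\quad q=(C/48)^d,\quad \gamma=\frac1{16C^2\ln C}.$$

**Lemma 3.2** *If $N^\gamma\ge2$, there are sets $U,D\subseteq Q$ and a partition of $U$ into at most $2|U|/q$ blocks, each of size at most $q$, such that:*

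- **U1.** *$|U|\ge q$ and $|U|\ge(N^\gamma-1)|D|$.*
- **U2.** *Any two distinct vectors $u,u'$ in a block are congruent modulo 2 and satisfy $(u+u')/2\in D$.*

### 3.1 Proof of Theorem 1

#### Parameters.

Choose $b$ so that $C/48\ge C^{1-\epsilon/4}$. Let $\eta=\min\{\epsilon/8,\gamma/4\}$ and $r=\lceil k^{1-\eta}\rceil$. Let $d$ be the largest integer with $N=C^d\le r/8$, so that $N>r/(8C)$. For large $k$ we have $N\ge\sqrt k$, and
$$q\ge N^{1-\epsilon/4}\ge k^{1-\epsilon/2},\qquad N^\gamma-1\ge k^{2\eta}-1\ge4k^\eta.\tag{2}$$
Take $U,D$ and the blocks from Lemma 3.2, and take $Z$ from Lemma 3.1 with $g=k^3$. Set $f=k/|U|$ and $m=\lceil f\rceil$. By U1, $m\le2k/q$.

#### Construction.

We identify $Q$ with $\mathbb Z_C^d$, and read the subscripts of terminals and hub sets modulo $C$. For each $a\in Q$, create a terminal $t_a$ and a set $H_a$ of $m$ hubs. Create a set $S$ of $k$ further vertices, each adjacent to every hub. The source $s$ is one vertex of $S$.

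For every $z\in Q$ and every block $J=\{u_0,u_1,\dots\}$, create a copy $Z(z,J)$ of $Z$. For each $j<|J|$, attach this copy as follows:

- join every vertex of $A_j$ to every hub in $H_{z+\lceil u_j/2\rceil}$;
- join every vertex of $B_j$ to the terminal $t_{z-\lfloor u_j/2\rfloor}$.

Halving and rounding are performed coordinatewise over the integers. All edges have cost 1.

The vectors of a block are congruent modulo 2. Hence, within one copy, different indices $j$ receive different terminals and different hub sets.

#### Fractional Solution.

Assign the value 1 to edges between $S$ and the hubs. Assign $f/(mR)$ to edges between hubs and copies, and $f/R$ to all remaining edges. Since $f\le k\le R$, these values lie in $[0,1]$.

A copy together with its attaching edges costs at most $144qf+2qf$. There are at most $2N|U|/q$ copies, so the total cost is at most
$$292Nk+Nmk\ \le\ 293Nmk.\tag{3}$$

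Fix $s'\in S$ and a terminal $t_a$. For each $u\in U$, let $J$ be its block, let $j$ be its index in $J$, and put $z=a+\lfloor u/2\rfloor$. In $Z(z,J)$, the set $B_j$ is joined to $t_a$ and the set $A_j$ is joined to $H_{a+u}$. For each hub in $H_{a+u}$ and each of the $R$ paths given by Z2, send $f/(mR)$ units from $s'$ through that hub and along that path to $t_a$.

The total flow is $|U|f=k$. Different vectors $u$ use different copies and different hub sets. Thus each hub carries at most $f/m\le1$, each vertex of a copy carries at most $f/R\le1$, and the edge values are respected. By Lemma 2.1 with $s'=s$, the solution is feasible for the single-source instance.

It is also feasible for the subset instance on $\{s\}\cup\{t_a:a\in Q\}$. Indeed, suppose that $W$ separates $t_a$ from $t_{a'}$ and that $|X(W)|<k$. Some $s'\in S$ lies outside $X(W)$, so $W$ separates $s'$ from one of these two terminals. The flow from $s'$ then gives (1).

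#### Integral Solution.

Let $E'$ be an edge set with $r$ internally disjoint paths from $s$ to each terminal. For $a\in Q$, let $X_a$ consist of all terminals $t_{a'}$ with $a'\ne a$, together with all hubs in $H_{a+v}$ for $v\in D$. By U1 and (2),
$$|X_a|\le N+m|D|\le2N+\frac{k|D|}{|U|}\le\frac r4+\frac r4 .$$
Hence at least $r/2$ of the paths to $t_a$ avoid $X_a$.

**Claim 1** *Every $s$–$t_a$ path that avoids $X_a$ contains an $A_j$–$B_j$ path inside some copy, where $B_j$ is the set of that copy joined to $t_a$.*

**Proof.** The path reaches $t_a$ from the set $B_j$ of a copy $Z(z,J)$ with $a=z-\lfloor u_j/2\rfloor$. Consider the last time it enters this copy. It cannot enter from a terminal, since it is simple and avoids $X_a$. So it enters some set $A_i$ from a hub with subscript
$$z+\lceil u_i/2\rceil=a+\lfloor u_j/2\rfloor+\lceil u_i/2\rceil=a+(u_i+u_j)/2 .$$
If $i\ne j$, then U2 places this hub in $X_a$. Therefore $i=j$. □

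Over all terminals we obtain at least $Nr/2$ paths inside copies. Those with the same copy and the same index $j$ belong to one terminal, so they are disjoint. If $|E'|\le g$, then $E'$ induces a forest in each copy, and summing Z3 over the copies gives
$$|E'|\ge\frac{\sqrt q\,Nr}{36}.$$
The same bound holds trivially if $|E'|>g=k^3$. It also applies to the subset instance, whose demands include the single-source demands.

Combining this bound with (2), (3) and $m\le2k/q$, we get
$$\frac{\mathsf{OPT}_r}{\mathsf{LP}_k}=\Omega\!\left(\frac{\sqrt q\,r}{mk}\right)=\Omega\!\left(\frac{q^{3/2}r}{k^2}\right)=\Omega\!\left(k^{1/2-7\epsilon/8}\right).$$
For large $k$ this exceeds $k^{1/2-\epsilon}$. It remains to prove the two lemmas.

### 3.2 The Gadget

We now prove Lemma 3.1. Write $q=2^h$.

#### A Layered Graph.

By Sanov's theorem [21], the matrices
$$M_0=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad M_1=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
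freely generate a subgroup of $SL_2(\mathbb Z)$. For $p\ge2$, let $Y_p$ be the graph with layers $0,\dots,6q$, each a copy of $SL_2(\mathbb Z/4^p\mathbb Z)$. For $c\in\{0,1\}$, join the vertex $\omega$ of layer $l-1$ to the vertex $\omega M_c$ of layer $l$ by an edge of *color* $c$. Between consecutive layers, each color forms a perfect matching.

As in [17], the girth of $Y_p$ exceeds $p$. A cycle of length at most $p$ would give a nonempty reduced word equal to the identity modulo $4^p$. Over the integers, this word is not the identity, and its entries have absolute value at most $3^p$. Since $3^p+1<4^p$, this is impossible.

For $0\le j<q$, a *$j$-track* is a path that ascends from layer 0 to layer $6q$, and whose $l$-th edge has color equal to bit $l\bmod h$ of $j$. For each $j$, the $j$-tracks partition the vertices.

#### Random Signs.

Let $Y=Y_{7q}$. Give every track $\tau$ of $Y$, for every index $j$, an independent uniform sign $\xi_\tau\in\{-1,1\}$. For an edge $e$, define $\sigma(e)\in\{-1,0,1\}^q$ as follows. If $e$ lies on a $j$-track $\tau$, then $\sigma_j(e)=\xi_\tau$. Otherwise $\sigma_j(e)=0$.

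For a path $P$ with a chosen direction, let $\sigma(P)$ be the sum of $\sigma(e)$ over its ascending edges minus the sum over its descending edges.

**Claim 2** *The signs can be chosen so that $\|\sigma(P)\|_1\le18q^{3/2}$ for every path $P$ in $Y$ with at most $q$ edges.*

**Proof.** Fix such a path $P$, with edges $e_1,e_2,\dots$ in order. Let $w_\tau$ be the number of edges that $P$ shares with a track $\tau$. The union of $P$ and $\tau$ has at most $7q$ edges, so it is acyclic. The shared edges therefore form one subpath, which $P$ traverses entirely upward or entirely downward. For each fixed $\theta\in\{-1,1\}^q$, it follows that
$$\langle\theta,\sigma(P)\rangle=\sum_\tau\pm w_\tau\xi_\tau,$$
where the signs $\pm$ do not depend on $\xi$.

A $j$-track containing $e_i$ and $e_{i'}$ contains all $|i-i'|+1$ edges of $P$ from one to the other. Their colors determine $\min\{h,|i-i'|+1\}$ bits of $j$, and at most one $j$-track contains $e_i$. So at most $1+q2^{-|i-i'|-1}$ tracks contain both edges. Summing over ordered pairs $(i,i')$ gives
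$$\sum_\tau w_\tau^2\le q^2+\tfrac32q^2\le3q^2 .$$
By Hoeffding's inequality,
$$\Pr\left[\langle\theta,\sigma(P)\rangle>18q^{3/2}\right]\le\exp\left(-\frac{324q^3}{6q^2}\right)=e^{-54q}.$$

The graph $Y$ has maximum degree 4 and at most $(6q+1)4^{28q}$ vertices. The number of pairs $(P,\theta)$ is thus at most $7^q\cdot4^{28q}\cdot5^q\cdot2^q<e^{44q}$. A union bound completes the proof. □

#### The Graph $Z$.

Fix signs as in Claim 2. Reduction modulo $4^{7q}$ maps $Y_g$ to $Y$, preserving layers and colors. Each edge of $Y_g$ inherits the vector $\sigma$ of its image.

The vertices of $Z$ are the pairs $(v,y)$ with $v\in V(Y_g)$ and $y\in\mathbb Z_{12q}^q$. For every edge $e$ of $Y_g$ ascending from $v$ to $v'$, and every $y$, join $(v,y)$ to $(v',y+\sigma(e))$. Layers and colors carry over to $Z$. Each color is again a perfect matching between consecutive layers, so tracks are defined in $Z$ as before. Let

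- $A_j$ be the set of vertices of layer 0 with $y_j\in\{0,\dots,q-1\}$;
- $B_j$ be the set of vertices of layer $6q$ with $y_j\in\{6q,\dots,7q-1\}$.

These sets have a common size $R\ge4^g$, which is one twelfth of a layer. Hence $Z$ has $6q\cdot2\cdot12R=144qR$ edges and $2^{O(g+q\log q)}$ vertices. The maps $Z\to Y_g\to Y$ send non-backtracking walks to non-backtracking walks, so the girth of $Z$ exceeds $g$. This proves Z1.

Along a $j$-track of $Z$, the coordinate $y_j$ changes by $\pm6q\equiv6q\pmod{12q}$. The $R$ disjoint $j$-tracks that start in $A_j$ therefore end in $B_j$. This proves Z2.

To prove Z3, let $\Delta_j(v,v')$ be the distance on the cycle $\mathbb Z_{12q}$ between the $j$-th coordinates of two vertices of $Z$. It is at most 1 for adjacent vertices, and it exceeds $5q$ when $v\in A_j$ and $v'\in B_j$. A path of $q$ edges in $Z$ maps to a path in $Y$, because $Y$ has girth greater than $q$. By Claim 2, its endpoints satisfy
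$$\sum_j\Delta_j(v,v')\le18q^{3/2}.\tag{4}$$

Root each tree of the forest $F$. Choose a residue modulo $q$ that is the depth residue of at most $|E(F)|/q$ non-root vertices, and mark all vertices whose depth has this residue. A *segment* is the path from a marked vertex to its ancestor $q$ levels above, if that ancestor exists. There are at most $|E(F)|/q$ segments, and they may overlap.

An $A_j$–$B_j$ path in $F$ splits at its vertex nearest the root into two ancestor-descendant paths. Each consists of whole segments, apart from fewer than $q$ edges at either end. By the triangle inequality, the values of $\Delta_j$ across these whole segments sum to at least $5q-4q=q$.

Edge-disjoint paths contain different segments. Summing over the $n_j$ paths and then over $j$, and applying (4), we obtain
$$q\sum_jn_j\ \le\ \sum_{\text{segments }(v,v')}\ \sum_j\Delta_j(v,v')\ \le\ \frac{|E(F)|}q\cdot18q^{3/2}.$$
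This is Z3. □

### 3.3 The Attachment Pattern

We now prove Lemma 3.2, following the geometric approach of [1]. Let $\nu(\rho)$ be the number of vectors $u\in Q$ with $\|u\|_2^2<\rho$, and put $\rho_0=C^2d/16$.

The box $\{0,\dots,C/4-1\}^d$ shows that $\nu(\rho_0)\ge N/4^d$. For a uniform $u\in Q$, each squared coordinate lies in $[0,C^2]$ and has mean $(C-1)(2C-1)/6\ge C^2/4$. Hoeffding's inequality therefore gives
$$\nu(\rho_0)\le Ne^{-2d(3/16)^2}\le Ne^{-d/16}.$$
On the other hand, $\nu(\rho_0+C^2d)=N$. So one of the values $\rho=\rho_0+id$, with $0\le i<C^2$, satisfies
$$\nu(\rho+d)/\nu(\rho)\ge e^{d/(16C^2)}=N^\gamma .$$
Define
$$D=\{u\in Q:\|u\|_2^2<\rho\},\qquad U=\{u\in Q:\rho\le\|u\|_2^2<\rho+d\}.$$
Then $|U|\ge(N^\gamma-1)|D|\ge N/4^d=12^dq$, which proves U1.

Split $U$ into its $2^d$ classes modulo 2. Say that two distinct vectors $u,u'$ of a class *conflict* if the integer vector $v=(u-u')/2$ has $\|v\|_2^2<d$. This implies $\|v\|_1<d$. The number of integer vectors with $\|v\|_1<d$, including zero, is at most
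$$2^d\sum_{v\in\mathbb Z^d}2^{-\|v\|_1}=6^d.$$
Greedy coloring thus divides $U$ into at most $12^d$ parts, each contained in one class and free of conflicts. For distinct $u,u'$ in one part, the midpoint lies in $Q$, and
$$\left\|\frac{u+u'}2\right\|_2^2=\frac{\|u\|_2^2+\|u'\|_2^2}2-\left\|\frac{u-u'}2\right\|_2^2<\rho .$$
The midpoint is therefore in $D$, as U2 requires.

Finally, cut each part into blocks of size $q$ and at most one smaller block. This gives at most $|U|/q+12^d\le2|U|/q$ blocks. □

## 4. Integrality Gap for k-Vertex Connectivity

We prove Theorem 2. Let $q$ be the power of two with $r/8<q\le r/4$, and take $Z$ from Lemma 3.1 with $g=k^3$. For each $j$, add a vertex $s_j$ adjacent to all of $A_j$ and a vertex $t_j$ adjacent to all of $B_j$. The demand pairs are $(s_j,t_j)$, and all edges have cost 1.

### Fractional Solution.

Give every edge the value $k/R\le1$. Send $k/R$ units from $s_j$ to $t_j$ along each of the paths given by Z2. This flow meets the conditions of Lemma 2.1. The graph has $146qR$ edges, so $\mathsf{LP}_k\le146qk$.

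### Integral Solution.

Among $r$ internally disjoint $s_j$–$t_j$ paths, fewer than $2q\le r/2$ contain another terminal. The rest give disjoint $A_j$–$B_j$ paths in $Z$. A solution either has more than $k^3$ edges or induces a forest in $Z$, where Z3 applies. In both cases it has at least $\frac{\sqrt q}{18}\cdot\frac{qr}2$ edges. Hence
$$\frac{\mathsf{OPT}_r}{\mathsf{LP}_k}\ge\frac{r\sqrt q}{5256\,k}\ge\frac{r^{3/2}}{15000\,k}.\qquad\square$$

## 5. Integrality Gaps for the Lasserre Hierarchy

A level-$\ell$ solution is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2\ell+1$ in variables $\chi_e$, taken modulo $\chi_e^2=\chi_e$, with $\tilde{\mathbb E}[1]=1$. It must satisfy $\tilde{\mathbb E}[p^2]\ge0$ and $\tilde{\mathbb E}[p^2\psi]\ge0$ for every polynomial $p$ of degree at most $\ell$ and every constraint $\psi\ge0$ of the relaxation. Its cost is $\sum_ec_e\tilde{\mathbb E}[\chi_e]$.

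We use a true distribution over edge sets, not all of which are feasible. This is a familiar source of lift-and-project solutions; see, for example, [10].

**Lemma 5.1** *For requirement $k$, there is a level-$\ell$ solution of cost $\mathsf{LP}_{2(k+\ell)}$ whenever the latter program is feasible.*

**Proof.** Let $x$ be optimal for requirement $2(k+\ell)$. Let the $\chi_e$ be independent Bernoulli variables with means $x_e$, and let $\tilde{\mathbb E}$ be their expectation. Only the constraints (1) with $k'=k-|X(W)|>0$ need to be checked. For such a set-pair $W$,
$$\lambda:=\sum_{e\in\delta(W)}x_e\ge2(k'+\ell)\ge(\sqrt{k'}+\sqrt\ell)^2 .$$

Let $p$ be multilinear of degree at most $\ell$, and write $\|p\|^2=\mathbb E[p^2]$. Let $p_e$ be $p$ with $\chi_e$ set to 1. Then $\mathbb E[\chi_ep^2]=x_e\|p_e\|^2$ and $p_e-p=(1-\chi_e)\partial_ep$.

Expand $p=\sum_{|I|\le\ell}\alpha_I\prod_{e\in I}(\chi_e-x_e)$. The products are orthogonal, with squared norms $v_I=\prod_{e\in I}x_e(1-x_e)$. Consequently,
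$$\sum_ex_e\|p_e-p\|^2=\sum_ex_e(1-x_e)\|\partial_ep\|^2=\sum_I|I|\,\alpha_I^2v_I\le\ell\|p\|^2 .$$
By the triangle inequality,
$$\Big(\sum_{e\in\delta(W)}x_e\|p_e\|^2\Big)^{1/2}\ge(\sqrt\lambda-\sqrt\ell)\|p\|\ge\sqrt{k'}\,\|p\| .$$
Squaring gives $\mathbb E\big[p^2\big(\sum_{e\in\delta(W)}\chi_e-k'\big)\big]\ge0$, as required. □

**Proof of Theorem 3.** Let $K=2(k+\ell)$. For arbitrary pairs, apply Theorem 2 with fractional requirement $K$ and integral requirement $k$, and then apply Lemma 5.1.

For the other two versions, let $\ell=\lfloor k^{1+\eta}\rfloor$. For large $k$ we have $K^{1-\eta}\le4k^{1-\eta^2}\le k$. The instances of Theorem 1 for requirement $K$ therefore satisfy $\mathsf{OPT}_k\ge K^{1/2-\epsilon}\,\mathsf{LP}_K\ge k^{1/2-\epsilon}\,\mathsf{LP}_K$. Lemma 5.1 again gives the claimed gap. □
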